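# Joint Inference on High Dimensional Gaussian Graphical Regressions and a Sharp Condition for Efficiency

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Gaussian graphical regression, the precision matrix of $p$ responses is a linear function of $q$ subject-level covariates. The debiased estimator of Meng, Zhang and Li treats one node at a time, is not efficient in general, and needs $o(\sqrt n)$ nonzero coefficients in the whole graph. We construct a jointly debiased estimator from weighted products of node-wise residuals. We assume bounded covariates, and eigenvalues bounded away from zero and infinity for their second moment matrix and for the subject-level precision matrices. Let each node have at most $s$ nonzero coefficients and $d$ neighbors. If $\eta_n=s\log(npq)/\sqrt n\to0$, the estimates of any fixed number of coefficients, from any nodes, are jointly asymptotically normal at rate $\sqrt n$. Their variances are asymptotically at most the Cramér–Rao bound of the full likelihood if $d^r\eta_n\to0$ for every fixed $r$. When $3\le d\le s$, $n\le p\le q$, $q\ge n^3$ and $\log q=o(\sqrt n)$, this condition is also necessary for any estimator to reach the bound uniformly over the model. In that range, any polynomial growth of the degree rules out uniform efficiency.

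*Keywords:* Cramér–Rao bound, debiased inference, graphical model with covariates, minimax lower bound, simultaneous inference.

## 1 Introduction

Gene co-expression networks differ between people, partly because of genetic variants and clinical factors. The Gaussian graphical regression of Zhang and Li (2023) describes this by letting each off-diagonal entry of the precision matrix depend linearly on many covariates. Zhang and Li (2025) and Liu and Yu (2024) developed further estimators for such models.

Confidence intervals in sparse models are usually obtained by debiasing a penalized estimator (Zhang and Zhang, 2014; van de Geer et al., 2014; Javanmard and Montanari, 2014). Meng, Zhang and Li (2024), henceforth MZL, brought this approach to graphical regression with their SAGE estimator. Their main theorem gives asymptotic normality within one node. It assumes a known mean, bounded degree, and $s_e\log(pq)=o(\sqrt n/\log n)$, where $s_e$ counts the nonzero coefficients of all nodes together. This excludes even a chain on $\sqrt n$ nodes. MZL left open whether the nodes can be debiased jointly to reduce the variance.

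Joint debiasing faces two obstacles. The inverse Fisher information is generally not sparse, so the efficient correction can collect estimation error from every node. Also, linear combinations of bounded covariates can have heavy tails.

We address the first obstacle by limiting how far the correction spreads over the graph, and the second by refitting each regression with weights. With $\eta_n=s\log(npq)/\sqrt n$, and under the boundedness conditions in Assumptions 1 and 2, we obtain three results.

1. Root-$n$ inference, jointly across nodes, needs only $\eta_n\to0$. There is no further condition on the total sparsity or the degree.
2. The variance is asymptotically at most the Cramér–Rao bound whenever
$$d^{\,r}\eta_n\to0\quad\text{for every fixed }r\ge0.\tag{1}$$
For bounded degree this is just $\eta_n\to0$. The variance of SAGE can exceed the bound by an arbitrarily large factor.
3. If $3\le d\le s$, $n\le p\le q$, $q\ge n^3$ and $\log q=o(\sqrt n)$, no estimator reaches the bound uniformly unless (1) holds. We also bound the unavoidable excess variance from both sides.

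After MZL, the closest work is Ren et al. (2015). Without covariates, they obtain efficiency whenever $d\log p=o(\sqrt n)$, and Chen et al. (2016) extend this to covariates that affect only the mean. Our third result shows that the picture changes when covariates affect the graph. For example, with $s=d\approx n^{0.01}$ and $p=q=n^3$, root-$n$ inference is possible but uniform efficiency is not. Wang and Gao (2025) give likelihood inference for covariate-dependent graphs with fixed $p$. Hudson and Shojaie (2022) allow a small number of covariates, and Klaassen et al. (2023) treat simultaneous inference without covariates.

Section 2 sets up the model and the information bound. Section 3 gives the estimator and its limit theory, Section 4 the converse, and Section 5 a discussion. The supplement at the end contains the proofs.

## 2 The Preamble

Write $[p]=\{1,\dots,p\}$, $L=\log(npq)$ and $\lambda=\sqrt{L/n}$. The entrywise inner product is $\langle\cdot,\cdot\rangle$. The Frobenius and operator norms are $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$. Positive constants $c,C$, and those implicit in $\lesssim$, depend only on the constants $M,\phi,k_0$ introduced below.

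### 2.1 Gaussian graphical regression

We observe $n$ independent copies of $(u,x)$, where $u=(u_0,\dots,u_q)^\top$, $u_0=1$, and
$$z=x-\Gamma u,\qquad z\mid u\sim\mathcal N_p\{0,\Omega(u)^{-1}\},\qquad \Omega_{jk}(u)=\sum_{h=0}^q\theta_{jkh}u_h .$$
As in MZL, the diagonal entries $\Omega_{jj}=\theta_{jj0}$ are constant. The matrix $\Gamma$ is known except in Corollary 2. In the regression of $z_j$ on the other nodes, the coefficient of $u_hz_k$ is $\beta_{jkh}=-\theta_{jkh}/\theta_{jj0}$. For each $j$, at most $s\ge1$ of these coefficients are nonzero, and they involve at most $d\ge1$ nodes $k$, called the neighbors of $j$.

Call $(j,k,h)$ *free* if $j\ne k$ or $h=0$. An *array* $\vartheta$ is a vector indexed by the free triples. It is symmetric if $\vartheta_{jkh}=\vartheta_{kjh}$. Let $\vartheta(u)$ be the matrix with entries $\sum_h\vartheta_{jkh}u_h$. Let $\vartheta_j$ collect the entries with first index $j$, and let $W_j$ collect the matching variables $u_hz_k$. Then $\{\vartheta(u)z\}_j=W_j^\top\vartheta_j$.

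The rescaled regression errors $R=\Omega(u)z$ satisfy
$$R\mid u\sim\mathcal N_p\{0,\Omega(u)\},\qquad E(zR^\top\mid u)=I,\qquad E(W_jR_j\mid u)=e_{jj0},\tag{2}$$
where $e_{jj0}$ is a coordinate vector. So the dependence between the $p$ regressions is given by $\Omega(u)$ itself.

### 2.2 Segmental debiasing and the information bound

Our targets are $\psi(\theta)=\sum a_{jkh}\beta_{jkh}$. We extend $\psi$ to non-symmetric arrays by first averaging $\vartheta_{jkh}$ and $\vartheta_{kjh}$, so the gradient $g=\nabla\psi(\theta)$ is symmetric. Fix a constant $k_0\ge2\phi$, with $\phi$ as in Assumption 2. We call $\psi$ a *contrast* if $\|a\|_0\le k_0$, $\|a\|_2\le k_0$ and $\|g\|_2\ge1/k_0$. Every single coefficient is a contrast.

The Cramér–Rao bound for $\psi$ is
$$V^*=V^*(g)=\sup_{\vartheta\ne0\text{ symmetric}}\frac{\langle g,\vartheta\rangle^2}{\frac12E\,\mathrm{tr}[\{\Omega(u)^{-1}\vartheta(u)\}^2]}.\tag{3}$$
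We call an estimator efficient if its asymptotic variance is at most $V^*$. The words "at most" are needed because sparsity can permit a smaller variance at some parameters (van de Geer, 2019).

SAGE can miss this bound with a single edge. Let the covariates be independent random signs, and let $\Omega$ be the identity except for $\Omega_{12}=\Omega_{21}=\rho$. Consider $\beta_{121}$.

The variance of SAGE is $\hat m^\top\hat\Sigma\hat m$, where $\hat\Sigma$ is the Gram matrix of node 1. Its constraint forces $(\hat\Sigma\hat m)_l\to1$ at the coordinate $l$ of $u_1z_2$. By Cauchy–Schwarz, the variance is at least $\{1-o(1)\}/\hat\Sigma_{ll}$, which tends to $1-\rho^2$ in probability.

The score for $\theta_{121}$ is $-u_1(z_1z_2-Ez_1z_2)$ and is orthogonal to all other scores. Hence $V^*=(1-\rho^2)^2/(1+\rho^2)$. The ratio of the two variances is at least $(1+\rho^2)/(1-\rho^2)$. This equals $5/3$ at $\rho=1/2$ and is unbounded as $\rho\to1$.

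## 3 Jointly Debiased Graphical Regression via Residual Products

Let $A(u)$ be a symmetric matrix. By (2), $\langle A,RR^\top\rangle$ has conditional mean $\langle A,\Omega\rangle$ and conditional variance $2\,\mathrm{tr}(A\Omega A\Omega)$. Call $A$ *balanced* for $g$ if $E(A_{jk}u_h)=g_{jkh}$ for all free triples, and put $Q(A)=2E\,\mathrm{tr}(A\Omega A\Omega)$. We look for a nearly balanced $A$ with small variance and few large entries.

Choose $K\to\infty$ with $K\le\eta_n^{-1/5}$, and put $\mu=K\lambda$. Let $\mathbb P_0$ be the average over the first $\lceil n/K\rceil$ subjects and $\mathbb P_1$ the average over the other $n_1$. Thus $n_1/n\to1$. For an average $\mathbb P$ and subject weights $w\ge1$, we fit node $j$ by
$$\min_b\|b\|_1\quad\text{subject to}\quad\big\|\mathbb P\{w(W_jW_j^\top b-e_{jj0})\}\big\|_\infty\le\mu.\tag{4}$$

**Step 1.** Solve (4) for every $j$ with $\mathbb P_0$ and $w=1$, giving $\check\theta$. Let $\bar\theta$ be a symmetric array minimizing $\max_j\|\bar\theta_j-\check\theta_j\|_1$. Put $\bar\Omega=\bar\theta(u)$ and $\bar g=\nabla\psi(\check\theta)$.

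**Step 2.** For $a\in\mathbb R^{n_1}$ let $\|a\|_*=\max\{(\mathbb P_1a^2)^{1/2},\,K^2\lambda\|a\|_\infty\}$. Choose one symmetric matrix $A^{(i)}$ for each remaining subject by solving
$$\begin{aligned}\hat V=\min_A\ &2\,\mathbb P_1\mathrm{tr}(A\bar\Omega A\bar\Omega)\\ \text{subject to }\ &\sum_{j,k}\max_h|\mathbb P_1(A_{jk}u_h)-\bar g_{jkh}|\le K^3\lambda,\qquad\sum_{j,k}\|A_{jk}\|_*\le K.\end{aligned}\tag{5}$$
The maximum is over free triples.

**Step 3.** Put $\nu_j=\sum_k\|A_{jk}\|_*$ and $w_j=1+\sum_k|A_{jk}|/\nu_j$, with $0/0=0$. Solve (4) for every $j$ with $\mathbb P_1$ and $w_j$, giving $\hat\theta$. With $\hat R=\hat\theta(u)z$, the estimator is
$$\hat\psi=\psi(\hat\theta)-\mathbb P_1\big\langle A,\ \hat R\hat R^\top-\hat\theta(u)\big\rangle.\tag{6}$$

If a step is undefined, or $\bar\Omega$ is not positive definite for some subject, set $\hat\psi=0$ and $\hat V=1$. Otherwise all the programs are convex.

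Several ingredients are borrowed. Program (4) is a weighted form of those of Candès and Tao (2007) and Cai, Liu and Luo (2011), and the symmetrization follows Yuan (2010). Residual products were used without covariates by Liu (2013), Ren et al. (2015) and Janková and van de Geer (2017). Minimizing a variance under balance constraints follows Javanmard and Montanari (2014) and Athey, Imbens and Wager (2018).

The next result explains why the size constraint in (5) costs little. It uses the idea behind the decay bounds of Demko, Moss and Smith (1984) for inverses of sparse matrices.

**Proposition 1.** *Suppose Assumptions 1 and 2 below hold. Let $g$ be a symmetric array with at most $3k_0$ nonzero entries and $\|g\|_2\lesssim1$. For each integer $t\ge0$ there is a balanced $A_t(u)$ with at most $3k_0(d+1)^{2t}$ entries not identically zero, such that*
$$Q(A_t)\le V^*(g)+C(1-\phi^{-4})^{2t}.$$

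**Assumption 1.** For constants $M\ge1$ and $\phi\ge2$, we have $\max_h|u_h|\le M$, and the eigenvalues of $E(uu^\top)$ lie in $[1/\phi,\phi]$.

**Assumption 2.** The eigenvalues of $\Omega(u)$ lie in $[1/\phi,\phi]$ almost surely.

**Assumption 3.** $\eta_n=sL/\sqrt n\to0$.

Assumption 1 follows from the first assumption of MZL. Assumption 2 is their second assumption with the covariance of $z$ taken conditionally on $u$; it is stronger than a bound on the marginal covariance alone. Their sparsity condition implies Assumption 3, which allows $s_e$ to be as large as $ps$.

**Theorem 1.** *Suppose Assumptions 1–3 hold and $\psi$ is a contrast. For large $n$, with probability at least $1-(npq)^{-4}$,*
$$\sqrt{n_1}(\hat\psi-\psi)=\xi+\Delta,\qquad\xi=-\sqrt{n_1}\,\mathbb P_1\langle A,RR^\top-\Omega\rangle,\qquad|\Delta|\le CK^4\eta_n,$$
*and*
$$c\le\hat V\le V^*+CK^{-c/\log(d+1)}.\tag{7}$$
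*Moreover, uniformly over distributions and contrasts satisfying the assumptions,*
$$\sqrt{n_1/\hat V}\,(\hat\psi-\psi)\xrightarrow{d}\mathcal N(0,1).$$
*In particular, $\hat V\le V^*+o_P(1)$ if $d$ is bounded, or if (1) holds and $K=\eta_n^{-1/5}$.*

The theorem requires no sparsity of the inverse information, no minimum signal strength and no bound on the row sums of $\Omega$. In exchange, the leading term is only asymptotically Gaussian, whereas that of SAGE is exactly Gaussian given the design. The remainder also carries the factor $K^4$, which may grow arbitrarily slowly when $d$ is bounded.

An asymptotic $(1-\alpha)$ confidence interval is $\hat\psi\pm\Phi^{-1}(1-\alpha/2)(\hat V/n_1)^{1/2}$. For contrasts $\psi_1,\dots,\psi_J$ with solutions $A^{[1]},\dots,A^{[J]}$ of (5), define
$$\hat{\mathbf V}_{ab}=2\,\mathbb P_1\mathrm{tr}(A^{[a]}\bar\Omega A^{[b]}\bar\Omega).$$
Let $\mathcal F$ be the $\sigma$-field generated by the first subsample and all the covariates.

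**Corollary 1.** *Suppose Assumptions 1–3 hold. Let $J$ be fixed, or let $J\le(npq)^3$ and $K/L^3\to\infty$. Then, with the supremum over rectangles $B\subset\mathbb R^J$,*
$$\sup_B\Big|\Pr\big\{\sqrt{n_1}(\hat\psi_a-\psi_a)_{a\le J}\in B\mid\mathcal F\big\}-\mathcal N(0,\hat{\mathbf V})(B)\Big|\xrightarrow{P}0.$$

The second case is available when $\eta_n=o(L^{-15})$. Quantiles of the largest absolute coordinate of $\mathcal N(0,\hat{\mathbf V})$ then give asymptotically exact simultaneous intervals for all $p(p-1)(q+1)$ coefficients.

An unknown mean can also be handled. Before each use of (4), estimate every row $k$ of $\Gamma$ by minimizing $\|b\|_1$ subject to $\|\mathbb P\{wu(x_k-u^\top b)\}\|_\infty\le\mu$, with the same $\mathbb P$ and $w$. Use $x-\hat\Gamma u$ in place of $z$ in that fit and in its residual $\hat R_j$.

**Corollary 2.** *If each row of $\Gamma$ has at most $s_\Gamma$ nonzero entries, Theorem 1 and Corollary 1 hold for this version, with $s+ds_\Gamma$ replacing $s$ in $\eta_n$.*

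## 4 A Sharp Condition for Efficiency

The degree enters Theorem 1 only through (7). We now show that no method can remove this dependence.

Let $\mathcal P_n$ contain all distributions of Section 2.1 with $\Gamma=0$ that satisfy Assumptions 1 and 2, for given $s$ and $d$. An estimator $\tilde\beta$ of $\beta_{121}$ has *excess variance at most $\kappa$* if
$$\limsup_{n\to\infty}\sup_{P\in\mathcal P_n}P\Big\{\sqrt{n/V^*(P)}\,|\tilde\beta-\beta_{121}|>t\Big\}\le\Pr\{|\mathcal N(0,1+\kappa)|>t\}\quad\text{for all }t>0.\tag{8}$$
Let $\kappa^*\in[0,\infty]$ be the infimum of such $\kappa>0$ over all estimators.

**Theorem 2.** *Suppose $3\le d\le s$, $n\le p\le q$, $q\ge n^3$ and $\log q=o(\sqrt n)$.*

*(a) If $\eta_n\not\to0$, then $\kappa^*>0$.*

*(b) If $\eta_n\to0$ and $\varrho=\liminf_n\log(1/\eta_n)/\log d\in[0,\infty]$, then*
$$c\,e^{-C\varrho}\le\kappa^*\le C\,e^{-c\varrho}.$$

*Consequently, some estimator satisfies (8) with $\kappa=0$ if and only if (1) holds. In that case (6), with $K=\eta_n^{-1/5}$, does so. The lower bounds hold even if the covariate distribution is known.*

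For $s\approx n^a$ and $d\approx n^b$ with $0<b\le a<1/2$, and polynomial dimensions, $\varrho=(1/2-a)/b$. The loss is then positive for every $b>0$ and exponentially small in $1/b$.

The proof builds a graph in which the efficient estimator relies on the linearity in $u$ of $N$ distant entries of $\Omega$. Here $N$ can be any fixed power of $d$. Edges too weak to locate disturb each of these entries by order $s\lambda^2$, through a Schur complement. The disturbances add up to a bias of order $\sqrt Ns\lambda^2$, which matters once $\sqrt N\eta_n$ is of order one.

## 5 Conclusions and Discussions

Under Assumptions 1 and 2, joint debiasing gives valid inference with only node-wise sparsity. It reaches the information bound under (1), and in the range of Theorem 2 this condition cannot be weakened.

Theorem 2 is a worst-case result whose covariates are uncorrelated but dependent. Independent covariates might allow efficiency at larger degrees. Also, program (5) has order $np^2$ variables, far more than the projected program of MZL, and $K$ uses an upper bound on $s$. We have not studied fast algorithms or finite-sample performance.

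## Supplementary Material

### S1 Proof of Proposition 1

Let $\mathcal H$ be the space of square-integrable symmetric matrix functions of $u$, with inner product $E\langle\cdot,\cdot\rangle$. Let $\mathcal M=\{\vartheta(u):\vartheta\text{ symmetric}\}$, and let $\Pi$ be the orthogonal projection onto $\mathcal M$. It acts on each matrix entry separately.

By Assumption 1, $\|\vartheta(u)\|_{\mathcal H}\asymp\|\vartheta\|_2$. So there is a unique balanced $A_0\in\mathcal M$, and $\|A_0\|_{\mathcal H}\lesssim1$. It vanishes at pairs $(j,k)$ where $g$ vanishes. A function $A$ is balanced exactly when $\Pi A=A_0$.

The operator $\mathcal TA=\Omega A\Omega$ is self-adjoint with spectrum in $[\phi^{-2},\phi^2]$. Hence $\sqrt{V^*(g)}$ is a norm equivalent to $\|g\|_2$. Also, $\Pi\mathcal T^{-1}$ is invertible on $\mathcal M$, so there is a balanced $A^*$ with $\mathcal TA^*\in\mathcal M$.

The ratio in (3) equals $2\langle A^*,\vartheta(u)\rangle_{\mathcal H}^2/\langle\vartheta(u),\mathcal T^{-1}\vartheta(u)\rangle_{\mathcal H}$. By Cauchy–Schwarz it is maximized at $\vartheta(u)=\mathcal TA^*$, so $V^*=Q(A^*)$. For balanced $A$ we have $A-A^*\perp\mathcal M$, and therefore
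$$Q(A)=V^*+Q(A-A^*).$$

Define $A_{t+1}=A_t-\phi^{-2}(1-\Pi)\mathcal TA_t$. Every $A_t$ is balanced, and
$$A_{t+1}-A^*=(1-\Pi)(1-\phi^{-2}\mathcal T)(A_t-A^*).$$
The operator on the right has norm at most $1-\phi^{-4}$, which gives the variance bound. Each iteration moves each index of a nonzero entry by at most one step in the graph. A ball of radius $t$ has at most $(d+1)^t$ nodes, which gives the support bound. ∎

### S2 Proof of Theorem 1

We write "whp" for an event of probability at least $1-(npq)^{-b}$, where $b$ can be any prescribed constant if the other constants are adjusted. This property survives intersections of polynomially many events. We use throughout that $s\lambda\le\eta_n\le K^{-5}$, so $s\mu\le K^{-4}$.

Let $a$ be $\mathcal F$-measurable. Given $\mathcal F$, let the $Y^{(i)}$ be independent and centered, with bounded sub-exponential norms. Bernstein's inequality gives, whp,
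$$|\mathbb P_1(aY)|\lesssim\lambda(\mathbb P_1a^2)^{1/2}+\lambda^2\|a\|_\infty\lesssim\lambda\|a\|_*.\tag{S1}$$
The matrices $A^{(i)}$ and the weights $w_j$ are $\mathcal F$-measurable, and $\|w_j\|_*\le2$.

**Lemma S1.** *Whp, in both Steps 1 and 3 and for all $j$, the error $\delta_j$ of the solution of (4) satisfies*
$$\|\delta_j\|_1\lesssim s\mu,\qquad\|\delta_j\|_2^2+\mathbb P\{w(W_j^\top\delta_j)^2\}\lesssim s\mu^2.$$

*Proof.* Given $u$, the entries of $W_jW_j^\top$ and $W_jR_j$ are bounded multiples of products of two Gaussian variables with bounded variances. By (2), (S1) and the unweighted Bernstein inequality, all entries of
$$\mathbb P(W_jW_j^\top)-E(W_jW_j^\top)\quad\text{and}\quad\mathbb P\{w(W_jR_j-e_{jj0})\}$$
are $O(\sqrt K\lambda)=o(\mu)$ whp. So $\theta_j$ is feasible. Since it has at most $s+1$ nonzero entries, $\ell_1$ minimality gives $\|\delta_j\|_1\le2\sqrt{s+1}\|\delta_j\|_2$.

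Assumptions 1 and 2 give $E(W_jW_j^\top)\succeq\phi^{-2}I$. Therefore
$$\{\phi^{-2}-4(s+1)\mu\}\|\delta_j\|_2^2\le\mathbb P(W_j^\top\delta_j)^2\le\mathbb P\{w(W_j^\top\delta_j)^2\}\le2\mu\|\delta_j\|_1.$$
The last step holds because both the solution and $\theta_j$ are feasible. The claims follow. ∎

Since $\theta$ is symmetric, passing from $\check\theta$ to $\bar\theta$ at most doubles the largest $\ell_1$ error. The operator norm of a symmetric matrix is at most its largest absolute row sum. Hence, whp,
$$\max_i\|\bar\Omega(u^{(i)})-\Omega(u^{(i)})\|_{\rm op}\lesssim s\mu,\qquad\|\bar g-g\|_1\lesssim\sqrt s\,\mu.\tag{S2}$$

**Lemma S2.** *Whp, (5) is feasible, (7) holds and $\mathbb P_1\|A\|_F^2\asymp1$.*

*Proof.* Condition on the first subsample. Apply Proposition 1 to $\bar g$ with $t=\lfloor\log K/\{4\log(d+1)\}\rfloor$. Then $A_t$ has $O(\sqrt K)$ nonzero entries and $E\|A_t\|_F^2\lesssim1$.

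Put $\bar b=1/(K^2\lambda)$ and $A'=A_t1\{\|A_t\|_F\le\bar b\}$. Truncation changes $E(A_{t,jk}u_h)$ by $O(1/\bar b)$. Bernstein's inequality for bounded variables then gives, whp,
$$\max_h|\mathbb P_1(A'_{jk}u_h)-\bar g_{jkh}|\lesssim1/\bar b+\lambda+\bar b\lambda^2\lesssim K^2\lambda.$$

If $0\le Y\lesssim\|A'\|_F^2$, then $Y\lesssim\bar b^2$ and $EY^2\lesssim\bar b^2$. Hence $|\mathbb P_1Y-EY|\lesssim\bar b\lambda+\bar b^2\lambda^2\lesssim K^{-2}$ whp. Taking $Y=(A'_{jk})^2$ gives $\|A'_{jk}\|_*\lesssim1$. Summing over the $O(\sqrt K)$ entries shows that $A'$ is feasible for large $n$.

Taking $Y=2\,\mathrm{tr}(A'\Omega A'\Omega)$ and using (S2) gives
$$\hat V\le Q(A_t)+CK^{-2}\le V^*(g)+C(1-\phi^{-4})^{2t}+CK^{-2}.$$
This is the upper bound in (7).

Some entry satisfies $|\bar g_{jkh}|\ge c$. Since $K^3\lambda\to0$, the first constraint forces $\mathbb P_1A_{jk}^2\gtrsim1$. Finally, $\hat V\asymp\mathbb P_1\|A\|_F^2$ by (S2). ∎

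**The remainder.** Let $\delta=\hat\theta-\theta$ and $D=\hat R-R=\delta(u)z$. Expanding (6), and using the symmetry of $A$, gives $\Delta=\sqrt{n_1}(T_1+T_2-T_3-T_4)$, where
$$\begin{aligned}T_1&=\psi(\hat\theta)-\psi(\theta)-\langle\bar g,\delta\rangle,&T_2&=\langle\bar g,\delta\rangle-\mathbb P_1\langle A,\delta(u)\rangle,\\T_3&=2\,\mathbb P_1\langle A,DR^\top-\delta(u)\rangle,&T_4&=\mathbb P_1(D^\top AD).\end{aligned}$$
Taylor's formula, Lemma S1 and (S2) give $|T_1|\lesssim s\mu^2$. The first constraint in (5) gives $|T_2|\le K^3\lambda\max_j\|\delta_j\|_1\lesssim K^3\lambda s\mu$. By (2) and (S1),
$$|T_3|=2\Big|\sum_{j,k}\sum_{l,h}\delta_{jlh}\,\mathbb P_1\{A_{jk}u_h(z_lR_k-1_{l=k})\}\Big|\lesssim\lambda s\mu\sum_{j,k}\|A_{jk}\|_*\le K\lambda s\mu.$$
Finally, $2|D_jD_k|\le D_j^2+D_k^2$ and $\sum_k|A_{jk}|\le\nu_jw_j$, so
$$|T_4|\le\sum_j\nu_j\,\mathbb P_1(w_jD_j^2)\lesssim Ks\mu^2.$$
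Since $\sqrt n\,s\lambda^2=\eta_n$, we get $|\Delta|\lesssim K^4\eta_n\le1/K$ whp.

**The leading term.** Given $\mathcal F$, the summands of $\xi$ are independent centered Gaussian quadratic forms. Their sub-exponential norms are $O(\|A^{(i)}\|_F)$. The second constraint in (5) gives $\|A^{(i)}\|_F\le1/(K\lambda)$.

By (S2) and Lemma S2, $\mathrm{Var}(\xi\mid\mathcal F)=\hat V+O(s\mu)\asymp1$. The Berry–Esseen bound is therefore $O\{1/(K\lambda\sqrt n)\}=O\{1/(K\sqrt L)\}$. This proves uniform asymptotic normality.

The last claim follows from (7), since (1) implies $\log(1/\eta_n)/\log(d+1)\to\infty$. ∎

### S3 Proofs of the corollaries

**Corollary 1.** With probability tending to one, the bounds of Section S2 hold for all $J$ contrasts. Each remainder is then $O(1/K)$. The conditional covariance matrix of the leading terms differs entrywise from $\hat{\mathbf V}$ by $O(K^{-4})$.

For fixed $J$, apply Lyapunov's theorem along subsequences on which the covariance converges. The limit has nondegenerate marginals, so convergence is uniform over rectangles.

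For growing $J$, we use three published bounds. Each holds for rectangles when the coordinate variances are bounded below.

- Let $Y_i\in\mathbb R^J$ be independent and centered, with $E e^{|Y_{ia}|/B_n}\le2$ and $n^{-1}\sum_iE|Y_{ia}|^{2+k}\le B_n^k$ for $k=1,2$. The Gaussian approximation error for $n^{-1/2}\sum_iY_i$ is $O[\{B_n^2\log^7(Jn)/n\}^{1/6}]$ (Chernozhukov, Chetverikov and Kato, 2017, Proposition 2.1).
- Moving the faces of a rectangle by $\epsilon$ changes its Gaussian probability by $O(\epsilon\sqrt{\log(2J)})$ (ibid., Lemma A.1).
- Changing the covariance entrywise by $\epsilon$ changes that probability by $O(\sqrt\epsilon\log(2J))$ (Chernozhukov et al., 2022, Proposition 2.1).

We may take $B_n=C/(K\lambda)$. The total error is $O\{(L^3/K)^{1/3}+\sqrt L/K+L/K^2\}$, which tends to zero. ∎

**Corollary 2.** Fix a node $j$ and one of its two fits, and put $\upsilon=(\hat\Gamma-\Gamma)u$. The proof of Lemma S1, with $u$ in place of $W_j$, shows that each row of $\hat\Gamma$ has $\ell_1$ error $O(s_\Gamma\mu)$. It also gives $\mathbb P(w\upsilon_k^2)\lesssim s_\Gamma\mu^2$.

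Let $Y$ be any of the conditionally centered variables $u_hu_{h'}z_l$, $u_h\Omega_{jk}z_l$ or $u_hR_j$. The Hölder and Bernstein inequalities give $|\mathbb P(w\upsilon_kY)|+|\mathbb P(\upsilon_kY)|\lesssim s_\Gamma\mu^2$ whp. Replacing $z$ by $z-\upsilon$ therefore changes the Gram entries, and the constraint at $\theta_j$, by $O(ds_\Gamma\mu^2)=o(\mu)$. So Lemma S1 holds for the new design $\hat W_j$, and Lemma S2 is unchanged.

Now
$$D_j=\hat W_j^\top\delta_j-(\Omega\upsilon)_j=W_j^\top\delta_j-\{\delta(u)\upsilon\}_j-(\Omega\upsilon)_j.$$
The first form gives $\mathbb P_1(w_jD_j^2)\lesssim(s+ds_\Gamma)\mu^2$, which bounds $T_4$. The second adds two terms to $T_3$. Expanding $\upsilon$ and applying (S1) to $u_hu_{h'}R_k$ and $u_h\Omega_{jl}R_k$ bounds them by $CK\lambda(ss_\Gamma\mu^2+ds_\Gamma\mu)$. The remainder bound follows with $s+ds_\Gamma$ in place of $s$. The leading term has the same form as before. ∎

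### S4 Proof of Theorem 2

The upper bound and the sufficiency of (1) follow from Theorem 1 with $K=\eta_n^{-1/5}$, since $V^*\asymp1$. Condition (1) is equivalent to $\eta_n\to0$ together with $\varrho=\infty$. It remains to prove (a), and the lower bound in (b) for finite $\varrho$.

We mix over sparse supports, as in Ren et al. (2015) and Cai and Guo (2017). The final step is a quantitative form of the admissibility arguments of Blyth (1951) and Hájek (1972).

#### S4.1 Choice of sizes

Along a subsequence we choose a fixed integer $r\ge1$, a power $m$ of 4, an integer $s'$ and a constant $c_0\in(0,1]$. With $N=m^r$, they will satisfy
$$2m+1\le d,\qquad m\le s'\le s/2,\qquad c_0\le s'L\sqrt{N/n}=O(1).\tag{S3}$$

In case (a), pass to a subsequence on which $\eta_n\ge4c_0$. Take $r=m=1$ and $s'=\lceil c_0\sqrt n/L\rceil$.

In case (b), pass to a subsequence on which $\log(1/\eta_n)/\log d\to\varrho$. Then $d\to\infty$. Take $r=\lfloor2\varrho\rfloor+1$ and $s'=\lfloor s/2\rfloor$, and let $m$ be the least power of 4 with $m^{r/2}\eta_n\ge3$. Then $m\le d^{2\varrho/r+o(1)}=o(d)$, and (S3) holds with $c_0=1$.

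In both cases $Ns'^2=O(n/L^2)=o(n)$.

#### S4.2 A layered graph

Let $\mathbf 1$ denote a vector of ones. Let $H$ be the Kronecker power of $\mathbf{11}^\top-2I_4$ of order $m$, with $H=1$ if $m=1$. It is symmetric with entries $\pm1$, and
$$H^2=mI,\qquad H\mathbf 1=\sqrt m\,\mathbf 1.$$
The 0–1 matrix $H_+=(\mathbf{11}^\top+H)/2$ has constant row sums and $m^2/2\le\|H_+\|_F^2\le m^2$.

Take two disjoint sets of nodes, called sides 1 and 2. Each has layers $t=0,\dots,2r$ of size $m^{\lceil t/2\rceil}$. Layer 0 of side $i$ is node $i$. On side $i$, *link* $t$ joins layers $t-1$ and $t$ through the isometry $U_{t,i}$ given by
$$U_{t,1}=U_{t,2}=I\otimes\mathbf 1/\sqrt m\quad(t\text{ odd}),\qquad U_{t,1}=I\otimes H/\sqrt m,\quad U_{t,2}=I\quad(t\text{ even}).$$

Let $\iota$ be uniform on $\{0,1\}$, and call link $t$ *active* if $t\equiv\iota\pmod2$. Let $\tilde\Omega_0$ be the $p\times p$ identity, except for the blocks $-U_{t,i}/4$ and their transposes on active links. Active links share no layer. So $\tilde\Omega_0$ has spectrum in $[3/4,5/4]$, and it is inverted blockwise by
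$$\begin{pmatrix}I&-U^\top/4\\-U/4&I\end{pmatrix}^{-1}=\begin{pmatrix}\frac{16}{15}I&\frac4{15}U^\top\\\frac4{15}U&I+\frac1{15}UU^\top\end{pmatrix}.\tag{S4}$$

Let $\Sigma_1,\Sigma_2$ be the blocks of $\tilde\Omega_0^{-1}$ on the two sides. For a matrix $X$ indexed by side 1 × side 2, define $\mathcal SX=E_\iota(\Sigma_1X\Sigma_2)$. This operator is self-adjoint with spectrum in $[1/2,2]$.

Let $X_t$ vanish outside the block formed by the two layers $t$. On that block let it be a positive multiple of $I$ for even $t$, and of $I\otimes H_+$ for odd $t$, with $\|X_t\|_F=1$. Write $\mathcal E_t$ for its support and $G_{t't}=\langle X_{t'},\mathcal SX_t\rangle$.

**Lemma S3.** *On $\mathcal E_{t'}$, the matrix $\mathcal SX_t$ equals $G_{t't}X_{t'}$. The matrix $G$ is tridiagonal, and $1/40\le G_{t,t-1}\le1/2$.*

*Proof.* For the first claim it suffices to show that $\mathcal SX_t$ is constant on $\mathcal E_{t'}$. By (S4), it vanishes there if $|t-t'|>1$. Below we omit common Kronecker factors $I$.

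Let $t'=t$. The block of $\Sigma_1X_t\Sigma_2$ is a multiple of $X_t$, unless $t$ is odd and link $t$ is active. In that case, since $H_+$ has constant row sums, the block is a combination of $H_+$ and $\mathbf{11}^\top$. Both are constant on $\mathcal E_t$.

Now let $|t-t'|=1$. Apart from the factor $\frac12(4/15)^2$, an odd link maps
$$1\mapsto\mathbf{11}^\top/m,\qquad H_+\mapsto\mathbf 1^\top H_+\mathbf 1/m,$$
and an even link maps
$$H_+\mapsto HH_+/\sqrt m=(\mathbf{11}^\top+\sqrt mI)/2,\qquad I\mapsto H/\sqrt m.$$
Each image is constant on the relevant support. After normalization, both kinds of link give $G_{t,t-1}=\frac12(4/15)^2\|H_+\|_F/m$. ∎

Let $G_0$ be the block of $G$ with indices $0,\dots,2r-1$. Let $(\pi_0,\dots,\pi_{2r-1})^\top$ be the first column of $G_0^{-1}$, and put $X^*=\sum_{t<2r}\pi_tX_t$. Then
$$\mathcal SX^*=X_0\ \text{ on }\ \mathcal E:=\bigcup_{t<2r}\mathcal E_t,\qquad\langle X^*,\mathcal SX^*\rangle=\pi_0\in[1/2,2].\tag{S5}$$
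The cofactor formula for a tridiagonal matrix gives
$$|\langle X_{2r},\mathcal SX^*\rangle|=G_{2r,2r-1}|\pi_{2r-1}|=\frac{\prod_{t=1}^{2r}G_{t,t-1}}{\det G_0}\in[80^{-2r},1].\tag{S6}$$

#### S4.3 Covariates and alternatives

For each of the $N$ pairs $\ell=(j,k)\in\mathcal E_{2r}$, reserve a further node $o_\ell$. Put $\bar q=\lfloor q/n\rfloor$. Let $\omega$, $\chi_j$ for $j\in[p]$, and $\zeta_{\ell ab}$ for $a\in[s']$, $b\in[\bar q]$ be independent uniform signs, independent of $\iota$. The covariates are:

- $\chi_j\chi_k1\{t\equiv\iota\pmod2\}$, for each edge $\{j,k\}$ of each link $t$;
- $\omega\chi_j\chi_k$, for each $(j,k)\in\mathcal E$, with $u_1=\omega\chi_1\chi_2$;
- $\chi_j\chi_{o_\ell}\zeta_{\ell ab}$ and $\omega\chi_k\chi_{o_\ell}\zeta_{\ell ab}$, for each $\ell=(j,k)\in\mathcal E_{2r}$ and all $a,b$;
- further independent signs, up to a total of $q$.

This uses $O(N)=o(p)$ nodes. The first three kinds number $O(Nm)+2Ns'\bar q=o(q)$. The matrix $E(uu^\top)$ is diagonal with entries $1$ or $1/2$, so Assumption 1 holds. This covariate distribution stays fixed from now on.

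Let $\mathsf X$ be the symmetric $p\times p$ matrix with $X^*$ and its transpose between the two sides, and zeros elsewhere. For fixed $y\in\mathbb R$ and $f\in\mathbb R^N$, put
$$\tilde\Omega_y=\tilde\Omega_0-\frac{y\,\omega\,\mathsf X}{\sqrt{n\pi_0}},\qquad F(f)=\sum_\ell f_\ell(v_\ell e_{o_\ell}^\top+e_{o_\ell}v_\ell^\top),\qquad v_\ell=e_j+\omega e_k.$$
Let $\epsilon=\tau_0/\sqrt{nN}$ and $\tau^2=\epsilon/s'$, where $\tau_0\in(0,1]$ is fixed in Lemma S4. For a choice $\mathbf b=(b_{\ell a})$ of indices in $[\bar q]$, set $f_\ell=\tau\sum_a\zeta_{\ell ab_{\ell a}}$. Then
$$Ef_\ell^2=\epsilon,\qquad E\sum_\ell f_\ell^4\le3N\epsilon^2\le3/n,\qquad\|f\|_2^2\le Ns'\epsilon=O(1/L).\tag{S7}$$

Write $z=\mathrm{diag}(\chi)\tilde z$. Given $\iota$ and the signs, let $\tilde z$ be centered Gaussian with precision $\tilde\Omega_y$ under $P_y$, and with precision $\tilde\Omega_y+F(f)$ under $P_{y,\mathbf b}$. We use the same symbols for the laws of the whole sample, including $\iota$ and the signs. Let $\bar P_y$ be the uniform mixture of the sample laws $P_{y,\mathbf b}$.

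In every case the precision matrix of $z$ is linear in $u$, with unit diagonal. Each node has at most $2m+1$ neighbors and at most $\max(2m+1,2s')$ nonzero coefficients. By (S3) and (S7), these distributions lie in $\mathcal P_n$ for large $n$. They all have $\beta_{121}=y\sqrt{\pi_0/n}$.

**The information bound.** Put $\varphi=\omega\tilde z^\top\mathsf X\tilde z/2$ and $S_n=(n\pi_0)^{-1/2}\sum_i\varphi^{(i)}$.

Under $P_0$, the pair $(\iota,\tilde z)$ is independent of the signs. The score of $\theta_{jkh}$ is $-u_h\chi_j\chi_k\{\tilde z_j\tilde z_k-E(\tilde z_j\tilde z_k\mid\iota)\}$, halved if $j=k$. Averaging over the signs shows that it is orthogonal to $\varphi$ unless $(j,k)\in\mathcal E$ and $u_h=\omega\chi_j\chi_k$. In that case the covariance is $-(\mathcal SX^*)_{jk}=-(X_0)_{jk}$, by (S5).

So the covariances of $\varphi$ with the scores are the partial derivatives of $\beta_{121}$. Since $\varphi$ is itself a combination of scores, $V^*(P_0)=E\varphi^2=\pi_0$. All the perturbations tend to zero uniformly in operator norm. Hence (3) gives $V^*=\pi_0+o(1)$ under $P_y$ and $P_{y,\mathbf b}$, uniformly in $\mathbf b$.

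Since $\|\mathsf X\|_F=O(1)$ and $\mathrm{tr}(\tilde\Omega_0^{-1}\mathsf X)=0$, expanding the log-determinant gives, under $P_0$,
$$\log(dP_y/dP_0)=yS_n-y^2/2+o_P(1),\qquad S_n\xrightarrow{d}\mathcal N(0,1).\tag{S8}$$

**The shift of $S_n$.** Under $P_{y,\mathbf b}$, integrate out the nodes $o_\ell$. The other nodes have precision $\tilde\Omega_0-\Xi$, where
$$\Xi=\frac{y\,\omega\,\mathsf X}{\sqrt{n\pi_0}}+\sum_\ell f_\ell^2v_\ell v_\ell^\top.$$
By (S7), $\|\Xi\|_F=o(1)$ uniformly and $E\|\Xi\|_F^2=O(1/n)$. Expanding the inverse gives
$$E\varphi=\tfrac12E\{\omega\,\mathrm{tr}(\mathsf X\tilde\Omega_0^{-1}\Xi\tilde\Omega_0^{-1})\}+O(1/n)=y\sqrt{\pi_0/n}+\epsilon\sqrt N\langle X_{2r},\mathcal SX^*\rangle+O(1/n).$$
Also $\mathrm{Var}(\varphi)=\pi_0+o(1)$ and $E\varphi^4=O(1)$.

Pass to a subsequence on which $\tau_0\langle X_{2r},\mathcal SX^*\rangle/\sqrt{\pi_0}$ converges, with limit $\gamma$. The law of $S_n$ does not depend on $\mathbf b$. By Lyapunov's theorem and (S6),
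$$S_n\xrightarrow{d}\mathcal N(y+\gamma,1)\ \text{ under }\bar P_y,\qquad\tau_080^{-2r}/\sqrt2\le|\gamma|\le\sqrt2.\tag{S9}$$

#### S4.4 The mixture has bounded divergence

**Lemma S4.** *There is an absolute constant $C_0\ge1$ such that, with $\tau_0=c_0/(9C_0)$, we have $E_{P_y}(d\bar P_y/dP_y)^2\le2e^{C_0}$ for each fixed $y$ and all large $n$.*

*Proof.* Constants in this proof are absolute. Let $\Psi(f)=-\frac12\log\det\{I+\tilde\Omega_y^{-1}F(f)\}$. The likelihood ratio of one observation is $\exp\{-\frac12\tilde z^\top F(f)\tilde z-\Psi(f)\}$.

Take two choices $\mathbf b,\mathbf b'$ that agree in $k_\cap$ positions, with vectors $f,f'$. Integrating the product of their likelihood ratios over $\tilde z$ gives $e^\Lambda$, where
$$\Lambda=\Psi(f+f')-\Psi(f)-\Psi(f').$$
Fix $\iota$ and $\omega$, and take expectations over the signs $\zeta$.

The summands of $F(f)$ involve disjoint sets of nodes. Thus $\|F(f)\|_F=2\|f\|_2$ and $\mathrm{tr}\,F(f)^4=8\sum_\ell f_\ell^4$. The first identity shows that the Hessian of $\Psi$ has bounded operator norm on a fixed ball around zero. Since $\Lambda$ and its gradient vanish at the origin,
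$$|\Lambda|+\|\nabla\Lambda\|_2^2\lesssim\|f\|_2^2+\|f'\|_2^2=o(1).$$

Expand $\Psi$ to third order. The remainder is $O(\sum_\ell f_\ell^4)$, and the odd terms have mean zero. By (S7),
$$|E\Lambda|\le\tfrac12\big|E\,\mathrm{tr}\{\tilde\Omega_y^{-1}F(f)\tilde\Omega_y^{-1}F(f')\}\big|+C/n\lesssim\tau^2k_\cap+1/n.$$

At most $2s'$ signs affect $(f_\ell,f'_\ell)$. Flipping one of them changes $\Lambda$ by at most $2\tau(|\partial_{f_\ell}\Lambda|+|\partial_{f'_\ell}\Lambda|)+C\tau^2$. The Efron–Stein inequality gives
$$\mathrm{Var}(\Lambda)\lesssim s'\tau^2E\|\nabla\Lambda\|_2^2+Ns'\tau^4\lesssim N\epsilon^2\le1/n.$$
Since $|\Lambda|\le1$,
$$Ee^\Lambda\le1+2|E\Lambda|+\mathrm{Var}(\Lambda)\le\exp\{C_0(\tau^2k_\cap+1/n)\}.$$

For independent uniform $\mathbf b,\mathbf b'$, the count $k_\cap$ is binomial with parameters $Ns'$ and $1/\bar q$. Taking $n$th powers and averaging,
$$E_{P_y}(d\bar P_y/dP_y)^2\le e^{C_0}\exp\{Ns'e^{C_0n\tau^2}/\bar q\}.$$
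By (S3) and $L\le3\log q$, we have $C_0n\tau^2\le C_0\tau_0L/c_0\le\frac13\log q$. Also $Ns'=o(q^{1/3})$ and $\bar q\ge q^{2/3}/2$. So the last exponential tends to one. ∎

#### S4.5 Conclusion

Suppose $\tilde\beta$ satisfies (8) with $0<\kappa\le1$, and put $T_n=\sqrt{n/\pi_0}\,\tilde\beta$. Under $P_0$, the pair $(S_n,T_n)$ is tight. Pass to a subsequence on which it converges in distribution to $(S,T)$.

By (S8) and Le Cam's third lemma, under $P_y$ it converges to this law tilted by $e^{yS-y^2/2}$. Write $E_y$ for the tilted expectation. Under it, $S\sim\mathcal N(y,1)$, and the conditional law of $T$ given $S$ does not depend on $y$. By (8) and the portmanteau theorem, $E_y(T-y)^2\le1+\kappa$ for all $y$.

Give $y$ the prior $\mathcal N(0,v)$. The posterior mean is $vS/(1+v)$ and the posterior variance is $v/(1+v)$. Hence
$$E\Big(T-\frac{vS}{1+v}\Big)^2\le\kappa+\frac1{1+v},\qquad E\Big(\frac S{1+v}\Big)^2=\frac1{1+v}.$$
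Taking $v$ large shows that $E_y(T-S)^2\le2\kappa$ for some $y$. Fix this $y$.

Let $\mathcal L(t)=1-e^{-t^2/2}$. It takes values in $[0,1]$, is 1-Lipschitz and increases with $|t|$. By Cauchy–Schwarz and Lemma S4,
$$\limsup_nE_{\bar P_y}|\mathcal L(T_n-y)-\mathcal L(S_n-y)|\le(4e^{C_0}\kappa)^{1/2}.$$
Every component of $\bar P_y$ lies in $\mathcal P_n$ and has the same $\beta_{121}$. Integrating the tail bound (8) therefore gives
$$\limsup_nE_{\bar P_y}\mathcal L(T_n-y)\le1-(2+\kappa)^{-1/2}.$$
By (S9), $E_{\bar P_y}\mathcal L(S_n-y)\to1-2^{-1/2}e^{-\gamma^2/4}$. Combining the three statements,
$$2^{-1/2}(1-e^{-\gamma^2/4})\le2^{-1/2}-(2+\kappa)^{-1/2}+(4e^{C_0}\kappa)^{1/2}\lesssim\sqrt\kappa.$$
Thus $\kappa\gtrsim\gamma^4\gtrsim c_0^4\,80^{-8r}$. This proves (a). In case (b), $c_0=1$ and $r\le2\varrho+1$, so $\kappa^*\ge ce^{-C\varrho}$. ∎
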